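# ORDERING CONES WITH NON-HALF-INTEGER CERTIFICATE EXPONENTS IN LINEAR FRACTIONAL VECTOR OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a vector optimization problem with $m\ge2$ linear fractional criteria and a compact convex constraint set. If the ordering cone is the nonnegative orthant, one linear inequality valid on the constraint set certifies weak efficiency. For a closed convex pointed solid cone $K$, we study the worst-case number of valid inequalities needed to certify weak efficiency with accuracy $\varepsilon$, under fixed bounds on the criteria and their denominators. Let $\gamma(K)$ be the upper growth exponent of this number in $1/\varepsilon$. We determine all cones with $\gamma(K)<1$ and show that their exponents depend only on a combinatorial degree $d$. These exponents form a nondecreasing sequence $\gamma_0=0,\ \gamma_1=1/2,\ \gamma_2,\dots$ which tends to $1$, and $0.502<\gamma_2\le0.6$. For three criteria, exactly four exponents occur: $0$, $1/2$, $\gamma_2$, and $1$. The exact values of $\gamma_d$ for $d\ge2$ remain open.

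**Keywords.** Linear fractional function; Lower bound; Optimality condition; Ordering cone; Vector optimization.

## 1. Introduction

The classical theory of *linear fractional vector optimization problems* (LFVOPs), developed by Choo and Atkins [1], Malivert [2], and Yen and Phuong [3], concerns the ordering cone $\mathbb R^m_+$. There, a point is weakly efficient exactly when one linear inequality, built from a multiplier, holds on the constraint set. Huong [4, Theorem 3.1] obtained a one-inequality characterization of $\varepsilon$-weak efficiency for the same cone and polyhedral constraints. Huong and Yen [5] introduced LFVOPs with general ordering cones and general closed convex constraint sets. They proved that the one-inequality condition is always necessary, and that it is sufficient for $\mathbb R^m_+$ and for affine criteria. Their Question 1 asks whether these restrictions can be removed.

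We ask how many inequalities must replace the single one when only accuracy $\varepsilon$ is required. Related results suggest an order $\varepsilon^{-k/2}$, where the integer $k$ counts curved directions. Dudley's theorem [6] on polyhedral approximation has this form. So does the bound of Vavasis [7] on the number of convex subproblems for a quadratic program with $k$ negative eigenvalues. The problems of [5] do not follow this pattern. For the exponent $\gamma(K)$ of Definition 2.1, which refers to compact constraint sets and normalized data, we prove the following:

- One has $\gamma(K)<1$ if and only if $K$ belongs to an explicit class of polyhedral cones, called tame. For these cones, $\gamma(K)=\gamma_d$ depends only on an integer $d=d(K)$.

- One has $\gamma_0=0$, $\gamma_1=1/2$, $0.502<\gamma_d\le\frac{d+1}{d+3}$ for $d\ge2$, and $\gamma_d\to1$. So, as $m$ varies, infinitely many exponents lie strictly between $1/2$ and $1$.

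- For $m=3$, the exponents are $0$, $1/2$, $\gamma_2$, and $1$. The value $\gamma_2\in(0.502,\,0.6]$ is attained by the cone $\{y:0\le y_1\le y_2\le y_3\}$.

We know of no earlier study of this exponent as a function of the ordering cone.

The main step is a two-sided reduction to configurations of points and hyperplanes, which we call ladders. Long ladders come from curves that coil on many scales. This mechanism is known in the Heisenberg group, where Antonelli and Young [8], following work of Kozhevnikov [9], constructed vertical curves of Hausdorff dimension greater than two. We give a direct trigonometric construction and do not use their theorems. The cyclic reuse of coordinates in higher dimensions is borrowed from Assouad [10], and Lemma 2.2 is a hiding-set argument in the sense of Kaibel and Weltge [11]. The bounds for non-tame cones are of the familiar square-root type and serve to complete the classification. The upper one combines Dudley's net argument with Minty's parametrization [12].

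Section 2 contains the definitions and two lemmas. Ladders are estimated in Section 3 and certificates in Section 4. Some remaining questions are collected in Section 5.

## 2. Preliminaries

The Euclidean and maximum norms are denoted by $\|\cdot\|$ and $\|\cdot\|_\infty$, and $\operatorname{dist}$ refers to the latter. Let $m\ge2$, $I=\{1,\dots,m\}$, and let $K\subset\mathbb R^m$ be a closed convex pointed cone with nonempty interior and positive dual cone $K^*$. As in [5], consider the problem

$$\min{}_K\{f(x):x\in\Delta\},\qquad f_i(x)=\frac{a_i^Tx+\alpha_i}{b_i^Tx+\beta_i}\quad(i\in I).\tag{2.1}$$

We assume that $\Delta\subset\mathbb R^n$ is nonempty, compact, and convex, and that the denominators are positive on $\Delta$. Given $\bar x\in\Delta$, put

$$g(x)=f(\bar x)-f(x),\qquad v_i(x)=b_i^Tx+\beta_i,\qquad u_i(x)=v_i(x)g_i(x).$$

The functions $u_i$ and $v_i$ are affine. The point $\bar x$ is *weakly efficient* if $g(\Delta)\cap\operatorname{int}K=\emptyset$, and *efficient* if $g(\Delta)\cap K=\{0\}$.

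Fix $\kappa\ge2$ and $e\in\operatorname{int}K$ with $\|e\|_\infty\le1$. We call the problem *normalized* at $\bar x$ if $\Delta$ lies in the polyhedron

$$X=\{x\in\mathbb R^n:\ 1\le v_i(x)\le\kappa,\ |u_i(x)|\le v_i(x)\ \ \forall i\in I\}.$$

Every problem (2.1) can be normalized for some $\kappa$. It suffices to multiply the numerator and denominator of each $f_i$ by a common positive number, and then $f$ by a positive number.

**Definition 2.1.** Let $0<\varepsilon\le1/4$. A point $x\in X$ is *$\varepsilon$-improving* if $g(x)\in\varepsilon e+\operatorname{int}K$. An *$\varepsilon$-certificate* for $\bar x$ is a nonempty finite family of affine functions, all nonnegative on $\Delta$, such that at each $\varepsilon$-improving point at least one of them is negative. Let $N_K(\varepsilon)$ be the supremum of the least size of an $\varepsilon$-certificate, taken over all $n$ and all problems normalized at a weakly efficient point $\bar x$. The *certificate exponent* of $K$ is

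$$\gamma(K)=\limsup_{\varepsilon\downarrow0}\frac{\ln N_K(\varepsilon)}{\ln(1/\varepsilon)}.$$

**Remark 2.1.** By [5, Theorem 3.1], a weakly efficient point yields one valid linear inequality. If the sufficiency statement of [5, Theorem 3.2] holds for $K$, it can be applied to the part of $X$ satisfying this inequality, and so $N_K\equiv1$. Thus, $\gamma(K)$ measures how far that theorem is from extending to $K$.

Our results hold for every choice of $\kappa$ and $e$. The letters $c,C$ denote positive constants which may change from line to line. They may depend on $K,\kappa,e$ and other fixed parameters, but not on $\varepsilon$, $n$, $f$, or $\Delta$.

Fix $r\in(0,1]$ with $e+[-r,r]^m\subset\operatorname{int}K$. Weak efficiency of $\bar x$ implies

$$\operatorname{dist}(g(x)-\varepsilon e,K)>r\varepsilon\qquad\forall x\in\Delta.\tag{2.2}$$

A *normal* at $w\in\partial K$ is a unit vector $\xi\in K^*$ with $\langle\xi,w\rangle=0$. It is a *tangent normal* if it is the only normal at some boundary point. By [13, Theorem 18.8], the inequalities $\langle\xi,y\rangle\ge0$ given by the tangent normals define $K$. Each tangent normal spans an extreme ray of $K^*$, and a plane contains at most two such rays. Hence, if all tangent normals have at most two nonzero coordinates, then $K$ is polyhedral and they are its facet normals.

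Suppose that this is the case. Call $w\in K$ *regular* if it has no zero coordinate. A facet inequality which is active at a regular point $w$ can be written as $y_i/w_i\le y_j/w_j$ with $i\ne j$. Represent it by an arc $i\to j$. These arcs and their endpoints form a directed graph $G(w)$. Let $J^-$ be its set of tails, $J^+$ its set of heads, and $J=J^-\cup J^+$.

**Definition 2.2.** The cone $K$ is *tame* if all its tangent normals have at most two nonzero coordinates and every nonempty graph $G(w)$ is connected when directions are ignored. Its *degree* $d(K)$ is the largest value of $|J|-1$ over these graphs. If all the graphs are empty, $d(K)=0$.

For $\delta>0$, a *$\delta$-cell* is a product of $m$ intervals, each of the form $\pm[\exp(k\delta),\exp((k+1)\delta)]$ with $k\in\mathbb Z$.

**Lemma 2.1.** *Let $K$ be tame. In* (a1)–(a3), *$w$ is a regular point with nonempty graph.*

(a1) *For every $y\in K$, $\max_{i\in J^-}y_i/w_i\le\min_{j\in J^+}y_j/w_j$.*

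(a2) *The sets $J^-\setminus J^+$ and $J^+\setminus J^-$ are nonempty.*

(a3) *There is $W\ge1$, depending only on $K$, with $|w_i|\le W|w_j|$ for all $i,j\in J$.*

(a4) *There is $\delta>0$ such that, whenever a $\delta$-cell $Q$ meets $K$, all facet inequalities which fail somewhere on $Q$ are active at a common regular point.*

(a5) *One has $d(K)=0$ if and only if $K$ is one of the $2^m$ coordinate orthants.*

*Proof.* (a1) Let $i\in J^-$, $j\in J^+$, and let $U$ consist of $i$ and the vertices reachable from it by directed paths. It suffices to show that $j\in U$. Otherwise, an arc with tail $i$ has both ends in $U$, and an arc with head $j$ has both ends outside $U$. Multiply the coordinates of $w$ indexed by $U$ by a number slightly larger than $1$. Since no arc leaves $U$, the resulting point belongs to $K$. Its graph is obtained by deleting the arcs entering $U$, and is therefore disconnected. This contradicts tameness.

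(a2) A directed cycle would force a nontrivial linear equation on the solid cone $K$. So $G(w)$ has a source and a sink.

(a3) Along an arc, $|w_i/w_j|$ is determined by one of finitely many facets. The assertion follows from connectedness.

(a4) In an open orthant meeting $K$, use the coordinates $s_i=\ln|y_i|$. Each facet inequality either holds on the whole orthant or takes the form $s_j-s_i\ge\mathrm{const}$. The inequalities of the second kind define a nonempty polyhedron. For a set $S$ of them, let $\mu_S\ge0$ be the minimum of the sum of their slacks over this polyhedron. The minimum is attained, being the value of a linear program.

Let $F$ be the number of facets. Choose $\delta$ so that $2F\delta$ is less than every positive $\mu_S$, in every orthant. If $S$ consists of the inequalities failing somewhere on $Q$, each of them has slack at most $2\delta$ at a point of $Q\cap K$. Hence $\mu_S=0$, as required.

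(a5) The degree is zero exactly when no facet contains a regular point, that is, when each facet lies in a coordinate hyperplane. For a pointed solid cone, this means that $K$ is a coordinate orthant. □

**Definition 2.3.** An *$\varepsilon$-ladder* of length $M$ in $\mathbb R^d$ is a family of triples $(s_k,p^k,\nu^k)$, $1\le k\le M$, where $s_k\in[0,1]$ and $p^k,\nu^k$ lie in the closed unit ball of $\mathbb R^d$, such that

$$(s_j-s_k)\langle\nu^k,p^j-p^k\rangle\ge\varepsilon\qquad(j\ne k).\tag{2.3}$$

Let $L_d(\varepsilon)$ be the greatest possible length. Put $\gamma_0=0$ and

$$\gamma_d=\limsup_{\varepsilon\downarrow0}\frac{\ln L_d(\varepsilon)}{\ln(1/\varepsilon)}\qquad(d\ge1).$$

Clearly, $L_d$ is nondecreasing in $d$. If $M\ge2$, we may assume that $s_1<\dots<s_M$ and $\|\nu^k\|=1$. The hyperplane through $p^k$ with normal $\nu^k$ then separates the earlier points from the later ones.

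All our lower bounds for $N_K$ use $n=2m$, $x=(u,v)$, $f_i(x)=-u_i/v_i$, and a point $\bar x$ with $u=0$. Then $g_i=u_i/v_i$. Write $x(y,v)=(v_1y_1,\dots,v_my_m,v)$, so that $g(x(y,v))=y$.

**Lemma 2.2.** *Let $\bar x=x(0,\bar v)$ and $x^j=x(y^j,v^j)$ for $1\le j\le M$, where $\bar v,v^j\in[1,2]^m$, $y^j\in K$, and $\|y^j\|_\infty\le1/2$. Let $R>0$. Suppose that for every $y\in K$ there is an affine function $\ell_y$ such that:*

(i) *$\ell_y(x(y,v))\le0$ for all positive vectors $v$, and $\ell_y(\bar x)\ge0$;*

(ii) *$\sum_i|\partial\ell_y/\partial u_i|\le R$;*

(iii) *$\ell_y(x^j)+\ell_y(x^k)\ge9R\varepsilon$ whenever $j\ne k$.*

*Then there is a polytope $\Delta\subset X$ on which $\bar x$ is efficient and every $\varepsilon$-certificate has at least $M$ members. In particular, $N_K(\varepsilon)\ge M$.*

*Proof.* The points $\tilde x^j=x(y^j+2\varepsilon e,v^j)$ belong to $X$ and are $\varepsilon$-improving. By (ii), $|\ell_y(\tilde x^j)-\ell_y(x^j)|\le4R\varepsilon$. So, by (iii), every $\ell_y$ is positive at every midpoint $(\tilde x^j+\tilde x^k)/2$ with $j\ne k$.

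Let $\Delta$ be the convex hull of $\bar x$ and these midpoints. If $x\in\Delta\setminus\{\bar x\}$, then $\ell_y(x)>0$ for all $y\in K$, and (i) gives $g(x)\notin K$. Thus, $\bar x$ is efficient. Finally, an affine function which is nonnegative on $\Delta$ is negative at no more than one point $\tilde x^j$. □

## 3. Lengths of Ladders

**Theorem 3.1. *(Upper Bound for Ladders)*** *For every $d\ge1$, one has $L_d(\varepsilon)\le1+C\varepsilon^{-(d+1)/(d+3)}$.*

*Proof.* Take an ordered ladder of length $M\ge2$ with unit vectors $\nu^k$, and put $\eta=\varepsilon(M-1)/2$. At least $(M-1)/2$ indices $k$ satisfy $s_{k+1}-s_k\le2/(M-1)$. For each of them, (2.3) gives

$$\langle\nu^k,p^{k+1}-p^j\rangle\ge\eta\qquad(j\le k).$$

In particular, $\eta\le2$. Consider the cylinder of points $p=p^{k+1}+a\nu^k+b$, where $1\le a\le2$, $b\perp\nu^k$, and $\|b\|\le\sqrt\eta$. It lies in the ball $\{\|p\|\le5\}$ and has volume $c\eta^{(d-1)/2}$. On it,

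$$\|p-p^j\|\ge a+\eta\quad(j\le k),\qquad\|p-p^{k+1}\|\le a+\eta/2.$$

The numbers $\Psi_k=\int_{\|p\|\le5}\min_{j\le k}\|p-p^j\|\,dp$ are nonincreasing and belong to $[0,C]$. For each index considered above, $\Psi_k-\Psi_{k+1}\ge c\eta^{(d+1)/2}$. Hence $(M-1)\eta^{(d+1)/2}\le C$, which gives the assertion. □

**Theorem 3.2. *(Existence of Long Ladders)*** *The following estimates hold for all sufficiently small $\varepsilon$:*

(a) $L_1(\varepsilon)\ge c\varepsilon^{-1/2}$.

(b) $L_2(\varepsilon)\ge c\varepsilon^{-1/1.992}$.

(c) *For each $\theta\in(0,1)$, there is $d=d(\theta)$ such that $L_d(\varepsilon)\ge c\varepsilon^{-1/(1+\theta)}$.*

*Proof.* For (a), take $s_k=p^k=k/M$ and $\nu^k=1$.

The constructions for (b) and (c) have a common form. Fix $\theta\in(0,1)$ and $q>1$, and put $\omega_k=q^k$ and $r_k=\omega_k^{-\theta/2}$ for $k\in\mathbb Z$. Given $M$, we will choose a large integer $k_1$.

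- In case (b), let $\varphi_k(t)=r_k\sin\omega_kt\in\mathbb R$ and $\Gamma=\frac12\sum_{k=-\infty}^{k_1}\omega_k^{1-\theta}$, with $q=16$.
- In case (c), split $\mathbb R^{2D}$ into $D$ orthogonal planes, where $q^D\ge4$. Let $\varphi_k(t)=r_k(\cos\omega_kt,\sin\omega_kt)$, placed in the plane numbered $k\bmod D$, and let $\Gamma=\sum_{k=-\infty}^{k_1}\omega_k^{1-\theta}$.

In both cases, set

$$\psi_k=-\frac{\varphi_k'}{\omega_k},\quad\varphi=\sum_{k=0}^{k_1}\varphi_k,\quad\psi=\sum_{k=0}^{k_1}\psi_k,\quad\zeta(s)=\Gamma s+\int_0^s\langle\psi(\tau),\varphi'(\tau)\rangle\,d\tau,$$

and

$$H(t,s)=\zeta(s)-\zeta(t)-\langle\psi(t),\varphi(s)-\varphi(t)\rangle.$$

Write $h=s-t$. We will choose the parameters so that

$$|h|^\theta\le\operatorname{sgn}(h)H(t,s)\le C\qquad(1/M\le|h|\le1),\tag{3.1}$$

with $q$, $D$, and $C$ independent of $M$.

This suffices. Indeed, $\varphi$ and $\psi$ are bounded by $\sum_{k\ge0}r_k$, and (3.1) with $t=0$ bounds $\zeta$ on $[1/M,1]$. So, for a constant $C_0$ independent of $M$, the triples

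$$s_j=j/M,\qquad p^j=(\varphi(s_j),\zeta(s_j))/C_0,\qquad\nu^j=(-\psi(s_j),1)/C_0$$

form a $C_0^{-2}M^{-1-\theta}$-ladder in $\mathbb R^2$ or $\mathbb R^{2D+1}$, respectively.

To prove (3.1), observe that

$$H(t,s)=\Gamma h+\sum_{j,k=0}^{k_1}I_{jk},\qquad I_{jk}=\int_t^s\langle\psi_j(\tau)-\psi_j(t),\varphi_k'(\tau)\rangle\,d\tau.$$

Put $\mu_k=r_k\min\{2,\omega_k|h|\}$. This number bounds the oscillations of $\varphi_k$ and $\psi_k$ between $t$ and $s$. If the real number $k_0$ is defined by $q^{k_0}|h|=2$, then

$$\mu_k\le2^{1-\theta/2}|h|^{\theta/2}q^{-\theta|k-k_0|/2}.\tag{3.2}$$

If $\omega_k|h|\le2$, then $|I_{jk}|\le\mu_j\mu_k$ directly. The same holds if $\omega_j|h|\le2$, because integration by parts gives

$$I_{jk}=\int_t^s\langle\psi_j'(\tau),\varphi_k(s)-\varphi_k(\tau)\rangle\,d\tau.$$

Now let $j\ne k$, and let both $\omega_j|h|$ and $\omega_k|h|$ exceed $2$. Then $\mu_j\mu_k=4r_jr_k$. Either $I_{jk}=0$ by orthogonality, or the two frequencies differ by a factor of at least $4$. In the latter case, integration of the trigonometric product yields

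$$|I_{jk}|\le\frac{2r_jr_k\omega_k}{|\omega_j-\omega_k|}+2r_jr_k\le5r_jr_k.$$

We have thus shown that

$$|I_{jk}|\le\tfrac54\mu_j\mu_k\qquad(j\ne k).\tag{3.3}$$

CASE (b). Take $\theta=0.992$, and choose $k_1$ with $\omega_{k_1}\ge2M$. For $\omega_k|h|\le2$, we already know that $|I_{kk}|\le\mu_k^2$. For $\omega_k|h|>2$, direct integration gives

$$\left|I_{kk}+\tfrac12\omega_k^{1-\theta}h\right|\le\tfrac52r_k^2\le\mu_k^2.$$

By (3.2),

$$\sum_k\mu_k\le\frac{2^{1.504}}{1-16^{-0.496}}|h|^{\theta/2}\le4|h|^{\theta/2}.$$

Let $l$ be the least integer with $\omega_l|h|>2$. Then $1\le l\le k_1+1$ and $\omega_l|h|\le32$. The preceding estimates and (3.3) show that $\operatorname{sgn}(h)H(t,s)$ differs by at most $20|h|^\theta$ from

$$\frac{|h|}2\sum_{k<l}\omega_k^{1-\theta}=\frac{(\omega_l|h|)^{0.008}}{2(16^{0.008}-1)}\,|h|^\theta.$$

Since $16^{0.008}-1<1/44$, this quantity lies between $22|h|^\theta$ and $C|h|^\theta$. So (3.1) holds.

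CASE (c). Here $I_{kk}=\omega_k^{-\theta}\sin\omega_kh-\omega_k^{1-\theta}h$, and $I_{jk}=0$ for $0<|j-k|<D$. Therefore,

$$H(t,s)=\sum_{k<0}\omega_k^{1-\theta}h+\sum_{k=0}^{k_1}\omega_k^{-\theta}\sin\omega_kh+\sum_{|j-k|\ge D}I_{jk}.\tag{3.4}$$

We choose $q$, $D$, and $k_1$ in this order.

The function $\chi(a)=\exp(-\theta a)\sin(\exp a)$ is continuous and decays exponentially at both ends of $\mathbb R$. Its integral equals $\int_0^\infty b^{-1-\theta}\sin b\,db$, which is positive because $b^{-1-\theta}$ is decreasing. As $q\downarrow1$, the Riemann sums $\ln q\sum_{k\in\mathbb Z}\chi(a+k\ln q)$ converge to this integral uniformly in $a$. Hence we can fix $q$ such that, for every $h\ne0$,

$$\sum_{k\in\mathbb Z}\omega_k^{-\theta}\sin(\omega_k|h|)=|h|^\theta\sum_{k\in\mathbb Z}\chi(\ln|h|+k\ln q)\ge3|h|^\theta.\tag{3.5}$$

If $|j-k|\ge D$, one of $j,k$ is at distance at least $D/2$ from $k_0$. By (3.2) and (3.3), the last sum in (3.4) is at most $C(q,\theta)q^{-\theta D/4}|h|^\theta$ in absolute value. Fix $D$ so large that $q^D\ge4$ and this bound is at most $|h|^\theta$.

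Finally, choose $k_1$ with $\sum_{k>k_1}\omega_k^{-\theta}\le M^{-\theta}$. Since $\omega_k|h|\ge\sin(\omega_k|h|)$, formulas (3.4) and (3.5) give the lower bound in (3.1). The upper bound follows because all three sums in (3.4) are bounded independently of $M$. □

## 4. Sizes of Optimality Certificates

The next two theorems show that, for tame cones, certificates and ladders have the same size up to logarithmic factors and a constant rescaling of $\varepsilon$.

**Theorem 4.1. *(Lower Bound for Tame Cones)*** *If $K$ is tame and $d=d(K)\ge1$, then $N_K(\varepsilon)\ge cL_d(C\varepsilon)$.*

*Proof.* Choose a regular point $w$ with $|J|=d+1$ and $\|w\|_\infty\le1/2$. Let $\mathbf 1=(1,\dots,1)\in\mathbb R^J$, and identify $\mathbb R^d$ with $\mathbf 1^\perp$. By Lemma 2.1(a2), there is a unit vector $\lambda^0\in\mathbf 1^\perp$ which is positive on $J^-\setminus J^+$ and negative on $J^+\setminus J^-$. Choose $\rho\in(0,1/2]$ so that every vector within Euclidean distance $2\rho$ of $\lambda^0$ has these signs.

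Take an $\eta$-ladder of length $L_d(\eta)$ with unit vectors $\nu^k$. Cover the unit sphere by finitely many balls of radius $\rho$ centered on it. After passing to a subladder of length $M\ge cL_d(\eta)$ and applying an orthogonal transformation, we may assume that $\|\nu^k-\lambda^0\|\le\rho$ for all $k$. The case $M=1$ is trivial. Otherwise, translate and order the parameters so that $0=s_1<\dots<s_M$.

Define $v^k\in[1,2]^m$ by $v_J^k=\frac32\mathbf 1+\rho p^k$ and $v_i^k=1$ for $i\notin J$. Put

$$x^k=x(s_kw,v^k),\qquad\bar x=x^1,\qquad\lambda^k=\nu^k-\frac{2\rho\langle\nu^k,p^k\rangle}{3|J|}\mathbf 1.$$

Then $\|\lambda^k-\lambda^0\|\le2\rho$ and

$$\langle\lambda^k,v_J^j\rangle=\rho\langle\nu^k,p^j-p^k\rangle.\tag{4.1}$$

Given $y\in K$, let $t=\max_{i\in J^-}y_i/w_i$. Put $\lambda=\lambda^1$ if $t\le s_1$, and $\lambda=\lambda^M$ if $t\ge s_M$. Otherwise, choose $k$ with $t\in[s_k,s_{k+1}]$ and put $\lambda=(\lambda^k+\lambda^{k+1})/2$. Define

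$$\ell_y(u,v)=\sum_{i\in J}\lambda_i\left(\frac{u_i}{w_i}-tv_i\right).$$

By Lemma 2.1(a1), $y_i/w_i-t$ is nonpositive on $J^-$, nonnegative on $J^+$, and hence zero on their intersection. The signs of $\lambda$ therefore give $\ell_y(x(y,v))\le0$ for all positive $v$.

Next, $\ell_y(x^j)=(s_j-t)\langle\lambda,v_J^j\rangle$. By (2.3) and (4.1), all these numbers are nonnegative. If $t\le s_1$ or $t\ge s_M$, all but one are at least $\rho\eta$. In the remaining case, they are at least $\rho\eta/2$ for $j\notin\{k,k+1\}$, while

$$\ell_y(x^k)\ge\frac{\rho\eta}2\,\frac{t-s_k}{s_{k+1}-s_k},\qquad\ell_y(x^{k+1})\ge\frac{\rho\eta}2\,\frac{s_{k+1}-t}{s_{k+1}-s_k}.$$

Thus, the sum of any two is at least $\rho\eta/2$. Condition (ii) of Lemma 2.2 holds with a constant $R$ depending only on $w$. That lemma, with $\eta=18R\varepsilon/\rho$, completes the proof. □

**Theorem 4.2. *(Upper Bound for Tame Cones)*** *If $K$ is tame and $d=d(K)\ge1$, then*

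$$N_K(\varepsilon)\le C\big(\ln(1/\varepsilon)\big)^{m+1}L_d(c\varepsilon).$$

*Proof.* Consider a problem normalized at a weakly efficient point. Take $W$ and $\delta$ from Lemma 2.1, and put $\tilde g=g-\varepsilon e$ and $\tau=r\varepsilon/(2W)$. Each function $v_i\tilde g_i$ is affine.

STEP 1: *Localization.* Fix a regular point $e'$ with $\|e'\|_\infty=1$, and let $c_0=\min_i|e_i'|/(2m)$. If $x$ is $\varepsilon$-improving, the $m+1$ points $\tilde g(x)+(k\tau/m)e'$, $0\le k\le m$, belong to $K$. For each $i$, at most one of them has its $i$th coordinate in $(-c_0\tau,c_0\tau)$. Hence one of them, denoted by $\hat y(x)$, satisfies

$$\|\hat y(x)-\tilde g(x)\|_\infty\le\tau,\qquad c_0\tau\le|\hat y_i(x)|\le3\quad(i\in I).$$

The points $\hat y(x)$ meet at most $C(\ln(1/\varepsilon))^m$ of the $\delta$-cells. Fix one such cell $Q$, and let $Z$ be the set of $\varepsilon$-improving points with $\hat y(x)\in Q$. It suffices to exclude $Z$ by $C\ln(1/\varepsilon)L_d(c\varepsilon)$ valid inequalities.

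The polyhedron $X_Q=\{x\in X:\operatorname{dist}(\tilde g(x),Q)\le\tau\}$ contains $Z$. If $Q\subset K$, then $X_Q$ misses the compact set $\Delta$ by (2.2), and one separating inequality suffices. Otherwise, take the regular point $w$ given by (a4). By (a3), we can scale it so that $1\le|w_i|\le W$ on $J$. The boxes

$$Q(t)=\{y\in Q:\ y_i/w_i\le t\ \ (i\in J^-),\quad y_j/w_j\ge t\ \ (j\in J^+)\}$$

are contained in $K$, by (a4). The set $T=\{t\in[-3,3]:Q(t)\ne\emptyset\}$ is a compact interval. For $x\in Z$, put $s(x)=\max_{i\in J^-}\hat y_i(x)/w_i$. By (a1), $\hat y(x)\in Q(s(x))$, so $s(x)\in T$.

STEP 2: *One inequality for each $t\in T$.* Write $z_i=\tilde g_i/w_i$, and consider the affine functions

$$v_i(z_i-t-2\tau)\quad(i\in J^-),\qquad v_j(t-2\tau-z_j)\quad(j\in J^+).\tag{4.2}$$

Let $P_t$ be the polyhedron of points of $X_Q$ at which they are all nonpositive. The distance from a number to a nonempty intersection of closed intervals is the largest of its distances to those intervals. Hence $\operatorname{dist}(\tilde g(x),Q(t))\le2W\tau=r\varepsilon$ on $P_t$. By (2.2), $P_t\cap\Delta=\emptyset$. Choose an affine function $\ell_t$ which is nonnegative on $\Delta$ and negative on $P_t$.

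On the convex set $\{x\in X_Q:\ell_t(x)\ge0\}$, the functions (4.2) are never all negative. By separation from the negative orthant, some convex combination of them is nonnegative on this set. Denote its coefficients by $\mu_i^-$ and $\mu_j^+$, extend them by zero to $J$, and put $\lambda(t)=\mu^--\mu^+$. Then $\|\lambda(t)\|\le1$.

For $x\in Z$, one has $z_i(x)\le s(x)+\tau$ on $J^-$ and $z_j(x)\ge s(x)-\tau$ on $J^+$. If also $\ell_t(x)\ge0$, these bounds and $v_i\ge1$ give $(s(x)-t)\langle\lambda(t),v_J(x)\rangle\ge\tau$. Setting $p(x)=v_J(x)/\sum_{i\in J}v_i(x)$ and $\tau'=\tau/(m\kappa)$, we obtain

$$x\in Z,\ \ \ell_t(x)\ge0\quad\Longrightarrow\quad(s(x)-t)\langle\lambda(t),p(x)\rangle\ge\tau'.\tag{4.3}$$

STEP 3: *Bisection.* Start with $T$ as the only current interval. At each stage, collect the inequalities $\ell_t\ge0$ for all endpoints $t$ of all current intervals. Call a current interval *live* if it contains $s(x)$ for some $x\in Z$ satisfying all inequalities collected so far. The halves of the live intervals are the current intervals of the next stage.

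Every point of $Z$ not yet excluded has its parameter in a live interval. By (4.3), a live interval has length at least $2\tau'$. So all of $Z$ is excluded after at most $C\ln(1/\varepsilon)$ stages.

It remains to count the live intervals at one stage. Keep every second one, starting from the left, and denote those kept by $T_1,\dots,T_M$. The gaps between them are at least as large as their common length. Choose a point $x^k$ witnessing that $T_k$ is live, and put $s_k=s(x^k)$ and $p^k=p(x^k)$.

By (4.3), $\langle\lambda(t),p^k\rangle$ has opposite signs at the two endpoints of $T_k$. So a convex combination $\nu^k$ of the two vectors $\lambda(t)$ is orthogonal to $p^k$. If $j\ne k$ and $t$ is an endpoint of $T_k$, then $s_j-t$ has the sign of $s_j-s_k$, and $|s_j-t|\le2|s_j-s_k|$. Applying (4.3) to $x^j$ at both endpoints yields

$$(s_j-s_k)\langle\nu^k,p^j-p^k\rangle\ge\tau'/2.$$

Now replace $s_k$ by $(s_k+3)/6$, and project $p^k$ and $\nu^k$ orthogonally onto $\mathbf 1^\perp\subset\mathbb R^J$. The differences $p^j-p^k$ already lie in this subspace, whose dimension is at most $d$. We obtain a $(\tau'/12)$-ladder. Hence each stage has at most $2L_d(\tau'/12)$ live intervals. Each of them contributes one new inequality, and the proof is complete. □

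**Theorem 4.3. *(Bounds for the Remaining Cones)*** *If $K$ is not tame, then*

$$c\varepsilon^{-1}\le N_K(\varepsilon)\le C\varepsilon^{-(m-1)/2}.$$

*Proof.* *Lower bound.* For $S\subset I$, write $|y|_S=\max_{i\in S}|y_i|$. We first find a set $\Sigma\subset\partial K\cap[-\frac12,\frac12]^m$, normals $\xi^y$ at its points, a set $S\subset I$, signs $\sigma_i$, and constants $c_1,c_2>0$ such that

$$\sigma_i\xi_i^y\ge c_1\quad(i\in S),\qquad\langle\xi^y,y'\rangle\le c_2|y'-y|_S^2\qquad(y,y'\in\Sigma),\tag{4.4}$$

and the projection of $\Sigma$ onto some two coordinates in $S$ has positive outer area.

CASE 1: *Some $w\in\partial K$ has a unique normal $\xi$, with at least three nonzero coordinates.* Assume that $\xi_1\xi_2\xi_3\ne0$ and $\|w\|_\infty<1/2$. Take $S=\{1,2,3\}$ and $\sigma_i=\operatorname{sgn}\xi_i$. By compactness, all normals at boundary points near $w$ are close to $\xi$. This gives the first part of (4.4).

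Since $\xi$ is the only normal at $w$ and $\xi_3\neq0$, the function

$$\phi(a)=\min\{t:(a,\sigma_3t,w_4,\dots,w_m)\in K\}$$

is finite and convex on a neighborhood of a small closed disc centered at $(w_1,w_2)$. The points $y(a)=(a,\sigma_3\phi(a),w_4,\dots,w_m)$ lie on $\partial K$, near $w$. Choose a normal at each of them.

By Alexandrov's theorem [14, Section 6.4], $\phi$ has a second-order Taylor expansion at almost every $a$. At such a point, the function $b\mapsto\langle\xi^{y(a)},y(b)\rangle$ also has one. This function is nonnegative and vanishes at $a$, so it is at most $c(a)\|b-a\|_\infty^2$ on the disc. For some $c_2$, the set of $a$ with $c(a)\le c_2$ has positive outer area. Let $\Sigma$ be its image under $y(\cdot)$.

CASE 2: *All tangent normals have at most two nonzero coordinates, but some $G(w)$ is disconnected.* Assume that $\|w\|_\infty<1/2$. Choose two components of $G(w)$, and multiply the corresponding two groups of coordinates of $w$ by independent factors close to $1$. The resulting points form a set $\Sigma\subset K$ on which all facet inequalities active at $w$ remain active. Add two active facet normals, one from each component, and normalize the sum. Taking this vector for every $\xi^y$, and its support for $S$, gives (4.4).

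In both cases, choose $\rho>0$ with $c_1/(8\rho)\ge4c_2+4$. By passing to a subset whose projection still has positive outer area, we may assume that $|y-y^0|_S\le\rho$ on $\Sigma$ for some $y^0$. A maximal subset $\{y^1,\dots,y^M\}\subset\Sigma$ with $|y^j-y^k|_S^2\ge9m\varepsilon$ for $j\ne k$ has $M\ge c/\varepsilon$ elements.

Let $\pi$ be the nearest-point map from $\mathbb R$ onto $[-2\rho,2\rho]$. Define $V(y)\in[1,2]^m$ by

$$V_i(y)=\frac32-\frac{\sigma_i}{4\rho}\pi(y_i-y_i^0)\quad(i\in S),\qquad V_i(y)=1\quad(i\notin S).$$

Put $\bar x=x(0,V(0))$ and $x^j=x(y^j,V(y^j))$. For $y\in K$, let $\hat y$ be a point $y^j$ minimizing $|y^j-y|_S$, let $\xi=\xi^{\hat y}$, and set

$$\ell_y(u,v)=-\sum_{i\in I}\xi_i\left(\frac{u_i-y_iv_i}{V_i(y)}+y_i\right).$$

Then $\ell_y(x(y,v))=-\langle\xi,y\rangle\le0$. Moreover, for every $y'\in\mathbb R^m$,

$$\ell_y\big(x(y',V(y'))\big)=-\langle\xi,y'\rangle+\sum_{i\in S}\xi_i(y_i'-y_i)\frac{V_i(y)-V_i(y')}{V_i(y)}.$$

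Each term of the last sum is nonnegative, so $\ell_y(\bar x)\ge0$. For $y'=y^j$, put $b=\min\{|y^j-y|_S,\rho\}$. The sum is at least $c_1b^2/(8\rho)$, and $|y^j-\hat y|_S\le2b$. By (4.4) and the choice of $\rho$,

$$\ell_y(x^j)\ge4b^2\ge|y^j-\hat y|_S^2.$$

Lemma 2.2 now applies with $R=m$ and gives $N_K(\varepsilon)\ge c/\varepsilon$.

*Upper bound.* Consider a problem normalized at a weakly efficient point. For fixed $x'$, the expression

$$v_i(x')v_i(x)\big(g_i(x)-g_i(x')\big)=v_i(x')u_i(x)-u_i(x')v_i(x)$$

is affine in $x$, vanishes at $x'$, and has a gradient depending continuously on $x'$. A variational inequality with a continuous operator on a nonempty compact convex set is solvable [15, Chapter I, Theorem 3.1]. Hence, for each $z\in\mathbb R^m$, there is $x^z\in\Delta$ such that, with $y^z=g(x^z)$, the affine function

$$\ell_z(x)=\sum_{i\in I}v_i(x^z)v_i(x)(y_i^z-z_i)\big(g_i(x)-y_i^z\big)$$

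is nonnegative on $\Delta$. Let $z$ run through a Euclidean $(\sqrt{r\varepsilon}/\kappa)$-net of the boundary of $[-2,2]^m$, with at most $C\varepsilon^{-(m-1)/2}$ points. We claim that these functions form an $\varepsilon$-certificate.

Let $x$ be $\varepsilon$-improving and $y=g(x)$. By (2.2), the compact convex set $\{(u_i(x')-y_iv_i(x'))_{i\in I}:x'\in\Delta\}$ has Euclidean distance at least $r\varepsilon$ from $0$. So there is a unit vector $\lambda$ with

$$\sum_i\lambda_iv_i(x')\big(g_i(x')-y_i\big)\ge r\varepsilon\qquad\forall x'\in\Delta.\tag{4.5}$$

Choose $t>0$ such that the point $z^*$ with $z_i^*=y_i-t\lambda_i/v_i(x)$ lies on the boundary of $[-2,2]^m$. Necessarily $t\ge1$. Let $z$ be a nearest net point. Multiplying (4.5) at $x'=x^z$ by $t$ and adding $\ell_z(x)$, we get

$$r\varepsilon+\ell_z(x)\le\sum_iv_i(x^z)v_i(x)(y_i^z-y_i)\big[(z_i-z_i^*)-(y_i^z-y_i)\big]\le\frac{\kappa^2}4\|z-z^*\|^2\le\frac{r\varepsilon}4.$$

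Hence $\ell_z(x)<0$, as claimed. □

We can now state the main result.

**Theorem 4.4. *(The Certificate Exponents Below One)*** *Let $K\subset\mathbb R^m$, $m\ge2$, be a closed convex pointed solid cone.*

(a) *One has $\gamma(K)<1$ if and only if $K$ is tame. In that case, $\gamma(K)=\gamma_{d(K)}$.*

(b) *The sequence $(\gamma_d)$ is nondecreasing, and*

$$\gamma_0=0,\qquad\gamma_1=\tfrac12,\qquad0.502<\gamma_d\le\frac{d+1}{d+3}\quad(d\ge2),\qquad\lim_{d\to\infty}\gamma_d=1.$$

(c) *The exponents below $1$ which occur in $\mathbb R^m$ are exactly $\gamma_0,\dots,\gamma_{m-1}$. Each is attained by a simplicial cone.*

(d) *For $m=3$, exactly four exponents occur, namely $0$, $1/2$, $\gamma_2$, and $1$.*

*Proof.* Assertion (b) follows from Theorems 3.1 and 3.2, since $1/1.992>0.502$.

If $K$ is tame of degree $0$, it is a coordinate orthant by Lemma 2.1(a5). Then $\{x\in X:g(x)\in\varepsilon e+K\}$ is a polyhedron disjoint from $\Delta$, so $N_K\equiv1$. For tame cones of positive degree, Theorems 4.1 and 4.2 give $\gamma(K)=\gamma_{d(K)}$. Together with (b) and Theorem 4.3, this proves (a).

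A tame cone in $\mathbb R^m$ has degree at most $m-1$. For $0\le d\le m-1$, consider the simplicial cone

$$\{y\in\mathbb R^m_+:\ y_1\le y_i\ \text{ for }2\le i\le d+1\}.$$

All arcs of its graphs start at $1$, so it is tame. The point $w=(1,\dots,1)$ shows that its degree is $d$. This proves (c).

For $m=3$, non-tame cones exist (the Lorentz cone is one), and they have exponent $1$ by Theorem 4.3. So (d) follows from (a)–(c). □

**Example 4.1.** The following four cones in $\mathbb R^3$ are linearly isomorphic, but their exponents are distinct.

| Inequalities defining $K$ | Type | $\gamma(K)$ |
|---|---|---|
| $y_1,y_2,y_3\ge0$ | tame, degree $0$ | $0$ |
| $0\le y_1\le y_2,\ \ y_3\ge0$ | tame, degree $1$ | $1/2$ |
| $0\le y_1\le y_2\le y_3$ | tame, degree $2$ | $\gamma_2\in(0.502,\,0.6]$ |
| $y_1,y_2\ge0,\ \ y_1+y_2\le y_3$ | not tame | $1$ |

**Remark 4.1.** The lower bounds also limit the variational inequality approach of [3, 5]. Suppose that a deterministic method learns about $\Delta$ only by receiving one solution of each variational inequality it poses on $\Delta$, for arbitrary continuous operators on $X$. Each answer supplies one valid linear inequality. On the polytope of Lemma 2.2, after fewer than $M$ answers, some point $\tilde x^j$ satisfies all these inequalities. The same answers are then correct for $\operatorname{conv}(\Delta\cup\{\tilde x^j\})$, which contains an $\varepsilon$-improving point. So the method cannot yet rule out an improvement by $\varepsilon$.

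## 5. Conclusions and Topics for Further Investigations

The one-inequality optimality condition of [5] corresponds to the first term of an infinite sequence of certificate exponents. We have identified every ordering cone whose exponent is below one and expressed that exponent through the lengths of ladders. Already for three criteria and a simplicial cone, the exponent need not be a multiple of $1/2$.

The following questions are not settled here.

**Question 1.** *What is the exact value of $\gamma_2$? Is the upper limit defining it a limit?*

**Question 2.** *Is the sequence $(\gamma_d)$ strictly increasing, and what is the order of $1-\gamma_d$?*

**Question 3.** *For $m\ge4$, which numbers in $[1,(m-1)/2]$ are exponents of non-tame cones?*
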